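\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\glin}{\gamma_{\rm lin}}
\newcommand{\gcvx}{\gamma_{\rm cvx}}
\newcommand{\gsat}{\gamma_{\rm sat}}

\begin{document}
\title{The Size of Input-Saturated Output-Admissible Sets:\\ Dimension-Free Bounds for Weakly Unstable Nonresonant Plants, and Worst-Case Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the admissible sets of a single-input discrete-time plant under saturated linear state feedback with the maximal control invariant set, for symmetric constraints and zero reference. Suppose that only the input bound is active and that all modes are oscillatory, nonresonant, and sufficiently weakly unstable. We give an explicit gain that attracts a fraction of the null controllable region independent of the plant order $n$. For still weaker instability, an invariant polytope covers the same fraction. On these plants, the maximal output admissible set of every linear gain covers a fraction of at most $O(n^{-1/2})$. For general plants, we determine three worst-case ratios with the gain optimized: the benefit of allowing saturation, the cost of requiring a convex invariant set, and the loss of saturated linear feedback against arbitrary control. Each is of order $n$. In particular, the fraction of the null controllable region that static saturated linear feedback can guarantee on all anti-stable plants of order at most $n$ is of order $1/n$.
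\end{abstract}

\section{Introduction}
The Maximal Output Admissible Set (MOAS) \cite{gilbert} collects the states from which a linear closed loop never violates its constraints. It underlies reference governors and the terminal conditions of predictive controllers \cite{garone,houska}. When the actuator is allowed to saturate, the same gain can have a much larger admissible set \cite{cotorruelo,dedona}. That set is usually non-convex, which motivates polyhedral inner approximations such as those of \cite{alamo} and the Input-Saturated Output-Admissible Set (ISOAS) of Gautam and Nicotra \cite{gautam}. The last example of \cite{gautam} examines, for one planar plant and one gain, what saturation adds and what convexity takes away.

For a designer who can also choose the gain, existing results point in different directions. The ellipsoidal estimates of \cite{hulin,hulinchen} lie in the MOAS of an auxiliary linear gain, and circle-criterion synthesis does not improve on designs that avoid saturation \cite{kiyama}. These results suggest that retuning removes the benefit. On the other hand, saturated linear feedback can attract nearly the whole null controllable region of a planar anti-stable plant in continuous time \cite{hulinqiu}. The lack of comparable results in higher dimension is noted in \cite{yang}. We are not aware of earlier results that determine how the attainable fraction depends on the order $n$.

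This paper addresses that question for single-input plants with symmetric constraints and zero reference. Theorem~\ref{thm:main} concerns plants with inactive output constraints whose modes are oscillatory, nonresonant, and weakly unstable in a quantified sense. For them, one static gain followed by one saturation is within a universal constant of the best possible controller, while every MOAS loses a factor of order at least $\sqrt n$. Theorem~\ref{thm:gaps} shows that saturation can gain a factor of order $n$, that convexity can cost such a factor, and that one additional unstable pole can make every saturated linear feedback lose such a factor. These orders are sharp.

Several ingredients are classical. Giving priority to fast modes is in the spirit of nested saturations \cite{teel}, although only one saturation is available here. Torus averages were used in \cite{fedorov} to damp neutrally stable nonresonant oscillators with a nonlinear switching function. We also use the fourth-moment method for trigonometric sums \cite{rudin}, the corrector of averaging theory \cite{sanders}, and the peak-gain estimate of \cite{boyd}.

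Section II fixes notation and Section III formulates the problem. Section IV proves the dimension-free bound, Section V treats the worst case, and Section VI gives an example with better constants.

\section{Notation}
We identify $\cplx^N$ with $\reals^{2N}$. The Euclidean, $\ell_1$, and Frobenius norms are $|\cdot|$, $\|\cdot\|_1$, and $\|\cdot\|_F$. Products of vectors in $\cplx^N$ are componentwise, $\mathbf 1$ is the vector of ones, and $z_{\mc I}$ is the restriction of $z$ to an index set $\mc I$. We write $\DD_\rho=\{z\in\cplx^N: \max_j|z_j|\le\rho\}$ and $\sigma(s)=\max\{-1,\min\{1,s\}\}$. Given a window length $T$, the average of a sequence is $\av{f}=\frac1T\sum_{t=0}^{T-1}f(t)$.

\section{Problem Setting}
Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x\in\reals^n$ and $u\in\reals$. As in \cite{gautam}, $(A,B)$ is stabilizable and $(A,C)$ is observable. A trajectory is \emph{admissible} if $|u_t|\le1$ and $y_t\in\mc Y$ for all $t\ge0$, where $\mc Y=-\mc Y$ is a compact polytope with the origin in its interior. By observability, admissible trajectories are uniformly bounded. A \emph{gain} is a matrix $K$ such that $A-BK$ is Schur.

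\subsection{Admissible Sets}
Let $\mc O_\infty(K)$ and $\Omega_\infty(K)$ be the sets of initial states whose trajectories are admissible under $u=-Kx$ and $u=-\sigma(Kx)$, respectively. They are the zero-reference cross-sections of the sets in \cite{gautam}. A \emph{convex ISOAS} for $K$ is a convex subset of $\Omega_\infty(K)$ that is forward invariant under $u=-\sigma(Kx)$. Every polyhedral, safe, forward invariant set is of this type, including $\mc O_\infty(K)$. All these sets lie in the maximal control invariant set $\mc C_\infty$, which consists of the initial states of all admissible trajectories.

Suppose $A$ is anti-stable, i.e., all its eigenvalues have modulus greater than one. A trajectory with $|u_t|\le1$ is then bounded if and only if
\begin{equation}\label{eq:ncr}
x_0=-\sum_{t\ge0}A^{-t-1}Bu_t.
\end{equation}
We call such a plant \emph{input-limited} if $Cx+Du\in\mc Y$ for all states of the form \eqref{eq:ncr} and all $|u|\le1$. In this case all bounded trajectories with $|u_t|\le 1$ are admissible, $\mc C_\infty$ is the closure of the null controllable region, and $\Omega_\infty(K)$ contains the region of attraction of the origin.

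\subsection{Oscillatory Plants}
Let $n=2N$, and let $A$ have the eigenvalues $\lambda_j=(1+a_j)e^{i\theta_j}$ and their conjugates, with \emph{rates} $a_j>0$ and distinct \emph{frequencies} $\theta_j\in(0,\pi)$. In suitably scaled modal coordinates,
\begin{equation}\label{eq:modal}
z^+=\Theta\bigl(z+a(z+u\mathbf 1)\bigr),\qquad z\in\cplx^N,\qquad \Theta=\operatorname{diag}(e^{i\theta_j}).
\end{equation}
Every linear feedback has the form $Kx=s(z):=\re\sum_jk_jz_j$ with $k\in\cplx^N$, and \eqref{eq:ncr} becomes
\begin{equation}\label{eq:series}
z_j=-\sum_{t\ge0}a_j(1+a_j)^{-t-1}e^{-i\theta_jt}u_t .
\end{equation}
The weights $a_j(1+a_j)^{-t-1}$ sum to one, so these states lie in $\DD_1$. We take \eqref{eq:modal} to be input-limited, for instance with $y=z$ and $\mc Y$ the unit box.

Put $p_c(t)=\re\sum_jc_je^{i\theta_jt}$. Given an integer $T$ and $\kappa\in(0,1]$, the frequencies are \emph{$(T,\kappa)$-nonresonant} if
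\begin{equation}\label{eq:spread}
\kappa|c|\le\av{|p_c|}\le|c|,\qquad\forall c\in\cplx^N .
\end{equation}
Thus no combination of the modes can concentrate in a few short peaks.

\subsection{Problem Statement}
A comparison at a fixed gain may reflect only poor tuning. For $x^+=x+\tau(x+u)$ with $|x|\le1$, $\tau\in(0,1)$, and $K=1/\tau$, one has $\mc O_\infty=[-\tau,\tau]$ and $\Omega_\infty=[-1,1]$. We therefore optimize the gain separately for each type of set:
\begin{align*}
\glin&=\sup\{\gamma\ge0:\ \gamma\,\mc C_\infty\subseteq\mc O_\infty(K)\text{ for some gain }K\},\\
\gcvx&=\sup\{\gamma\ge0:\ \gamma\,\mc C_\infty\text{ lies in a convex ISOAS for some gain }K\},\\
\gsat&=\sup\{\gamma\ge0:\ \gamma\,\mc C_\infty\subseteq\Omega_\infty(K)\text{ for some gain }K\}.
\end{align*}
These fractions do not depend on coordinates and satisfy $\glin\le\gcvx\le\gsat\le1$. The goal is to determine how they depend on $n$.

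\subsection{Solution Approach}
We group the modes by rate and give faster groups geometrically larger gains. Over one window, \eqref{eq:spread} ensures that the saturated input dissipates energy at a rate independent of $n$. One quadratic function per group then defines a set that is invariant from window to window. The negative results rest on the fact that a stabilizing gain must act on every mode, so that $Kx$ is large whenever the phases of the modes align.

\section{Dimension-Free Recovery}
Let $a_{\min}$ and $a_{\max}$ be the extreme rates, and define
\begin{equation}\label{eq:gain}
R=\frac{256}{\kappa^2},\qquad \ell_j=\Bigl\lfloor\log_R\frac{a_j}{a_{\min}}\Bigr\rfloor,\qquad g_\ell=\frac4{\kappa^2}\Bigl(\frac R2\Bigr)^{\ell},\qquad k_j=g_{\ell_j}.
\end{equation}

\begin{thm}\label{thm:main}
Let the input-limited plant \eqref{eq:modal} have $(T,\kappa)$-nonresonant frequencies, and let its rates satisfy
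\begin{equation}\label{eq:weak}
T\sum_j a_j^2\le\frac{\kappa^4}{400}\,a_{\min}.
\end{equation}
\begin{enumerate}[(i)]
\item The feedback \eqref{eq:gain} is a gain, and $u=-\sigma(s(z))$ drives every state of $\frac{\kappa^2}{300}\mc C_\infty$ to the origin. Hence $\gsat\ge\kappa^2/300$.
\item Without saturation, $\glin\le2/(\kappa\sqrt n)$.
\item If $a$ is replaced by $\tau a$ with $\tau>0$ sufficiently small, the same gain has a convex ISOAS that is a polytope, contains $\frac{\kappa^2}{300}\mc C_\infty$, and is attracted to the origin.
\end{enumerate}
\end{thm}

We first show that $\kappa=1/3$ is available for almost all frequencies in every dimension. The remaining subsections prove the theorem.

\subsection{Nonresonance}
Let $\Delta$ be the smallest distance between $\sum_jm_j\theta_j$ and $2\pi\mathbb Z$ over all $m\in\mathbb Z^N$ with $0<\|m\|_1\le4$.

\begin{lmm}\label{lmm:spread}
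Let $\Delta>0$ and $\epsilon=2\pi/(T\Delta)<1$. Then
\begin{equation}\label{eq:khin}
\sqrt{\frac{(1-\epsilon)^3}{6(1+\epsilon)}}\;|c|\le\av{|p_c|}\le\sqrt{\frac{1+\epsilon}2}\;|c| .
\end{equation}
In particular, the frequencies are $(T,1/3)$-nonresonant for all $T\ge70/\Delta$.
\end{lmm}
\begin{proof}
The Montgomery--Vaughan inequality \cite{montgomery} implies that, if the numbers $\omega_r$ are $\Delta$-separated modulo $2\pi$, then $\av{|\sum_rb_re^{i\omega_rt}|^2}$ lies between $(1-\epsilon)\sum|b_r|^2$ and $(1+\epsilon)\sum|b_r|^2$. This applies to $p_c$, whose squared coefficients sum to $|c|^2/2$. It also applies to $p_c^2$, whose constant term is $|c|^2/2$ and whose other squared coefficients sum to at most $2(|c|^2/2)^2$. Hence $\av{p_c^4}\le3(1+\epsilon)(|c|^2/2)^2$. H\"older's inequality gives $\av{p_c^2}^{3}/\av{p_c^4}\le\av{|p_c|}^2\le\av{p_c^2}$, which proves \eqref{eq:khin}. For $\epsilon\le0.09$, the constants in \eqref{eq:khin} lie in $[1/3,1]$.
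\end{proof}

\begin{rmk}
If the $\theta_j$ are independent and uniform on $(0,\pi)$, a union bound gives $\Pr(\Delta<\delta)\le(n+1)^4\delta$. Thus, for every even $n$, almost all frequencies, and every $a$, the plant with rates $\tau a$ satisfies $\gcvx\ge1/2700$ and $\glin\le6/\sqrt n$ for small $\tau$. The threshold on $\tau$ depends on the plant. The constants have not been optimized.
\end{rmk}

\subsection{Dissipation over a Window}
Let $z(t)$ be the solution of \eqref{eq:modal} under $u=-\sigma(s(z))$ with $z(0)=z$, and let $\zeta(t)=\Theta^{-t}z(t)$. For real positive $k_j$ and an index set $\mc I\subseteq\mc I_0:=\{1,\dots,N\}$, define
\[
V_{\mc I}(z)=\sum_{j\in\mc I}\frac{k_j}{a_j}|z_j|^2,\qquad \nu=\kappa|(kz)_{\mc I}|,\qquad\omega=\min\{\nu,\nu^2\}.
\]

\begin{lmm}\label{lmm:window}
Assume \eqref{eq:spread}, $k_j\ge4/\kappa^2$ for all $j$, and $\eta:=T\sum_jk_ja_j\le\kappa^2/100$. Let $z\in\DD_{1/2}$. Then $\|k(\zeta(T)-z)\|_1\le2\eta$. Suppose in addition that
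\begin{enumerate}[(a)]
\item $\sum_{j\in\mc I}k_j|z_j|^2\le\omega/4$;
\item either $\mc I=\mc I_0$, or both $\nu\ge1$ and $|(kz)_{\mc I_0\setminus\mc I}|\le0.26\,\nu$.
\end{enumerate}
Then
\begin{equation}\label{eq:decrease}
V_{\mc I}(z(T))\le V_{\mc I}(z)-T\omega/10 .
\end{equation}
Moreover, $k$ is a gain, and every sublevel set of $V_{\mc I_0}$ contained in $\{|kz|\le1\}$ is attracted to the origin.
\end{lmm}
\begin{proof}
Let $\mu_t=\max_j|z_j(t)|+|u_t|$. Since $|\zeta_j(t+1)-\zeta_j(t)|\le a_j\mu_t$,
\begin{equation}\label{eq:drift}
\|k(\zeta(t)-z)\|_1\le d:=\eta\av\mu,\qquad0\le t\le T .
\end{equation}
By induction, $|z_j(t)|\le\frac12+2ta_j\le1$ on the window. Thus $\av\mu\le2$, which proves the first claim.

By \eqref{eq:drift}, $s_t=s(z(t))$ differs from $p_{kz}(t)$ by at most $d$. The same holds for the partial sums over any index set. Therefore $\av\mu\le2(|kz|+d)$, and so $\av\mu\le3|kz|$. In both cases of (b) it follows that $\kappa\av\mu\le3\min\{1,\nu\}$. Hence
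\begin{equation}\label{eq:small}
d\le0.03\min\{1,\nu\}\le0.03\sqrt\omega,\qquad\eta\av\mu^2\le0.09\,\omega .
\end{equation}
Expanding $|z_j(t+1)|^2$ gives
\[
\frac{V_{\mc I}(z(T))-V_{\mc I}(z)}{2T}
=\Bigl\langle\sum_{\mc I}k_j|z_j(t)|^2\Bigr\rangle
+\frac12\Bigl\langle\sum_{\mc I}k_ja_j|z_j(t)+u_t|^2\Bigr\rangle
-\av{s_t\sigma(s_t)}
-\Bigl\langle u_t\re\sum_{\mc I_0\setminus\mc I}k_jz_j(t)\Bigr\rangle .
\]
By (a), \eqref{eq:drift}, and \eqref{eq:small}, the first term is at most $(\sqrt\omega/2+d)^2\le0.29\,\omega$. The second is at most $\frac\eta{2T}\av{\mu^2}\le\frac\eta2\av\mu^2\le0.05\,\omega$.

For the third term, let $h(x)=x^2$ on $[0,\frac12]$ and $h(x)=x-\frac14$ for $x\ge\frac12$. This function is convex and increasing, and $\frac34\min\{x,x^2\}\le h(x)\le x\sigma(x)$. By \eqref{eq:spread}, $\av{|s_t|}\ge\nu-d\ge0.97\,\nu$. Jensen's inequality yields $\av{s_t\sigma(s_t)}\ge h(0.97\,\nu)\ge0.70\,\omega$.

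The last term vanishes if $\mc I=\mc I_0$. Otherwise $\omega=\nu$, and its modulus is at most $0.26\,\nu+d\le0.29\,\omega$ by \eqref{eq:spread}. The total is at most $-0.07\,\omega$, which proves \eqref{eq:decrease}.

Finally, let $\mc I=\mc I_0$ and $|kz|\le1$. Then $z\in\DD_{1/2}$ and $\sum k_j|z_j|^2\le\nu^2/4=\omega/4$, so \eqref{eq:decrease} holds. In a sublevel set as in the statement, it can be iterated. This gives $z(pT)\to0$ as $p\to\infty$, and $z(t)\to0$ by continuity. For small $z$ the loop is linear during the whole window, so \eqref{eq:decrease} also shows that $A-BK$ is Schur.
\end{proof}

\subsection{Prioritized Gain}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We have $4/\kappa^2\le k_j\le4a_j/(\kappa^2a_{\min})$, so \eqref{eq:weak} gives $\eta\le\kappa^2/100$. Let $b_\ell=a_{\min}R^\ell$, so that $b_{\ell_j}\le a_j<Rb_{\ell_j}$. For $0\le m\le\max_j\ell_j$, put $\mc I_m=\{j:\ell_j\ge m\}$ and
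\begin{equation}\label{eq:W}
W_m(z)=\frac{b_m}{g_m}V_{\mc I_m}(z)=\sum_{\ell\ge m}2^{m-\ell}\sum_{j:\,\ell_j=\ell}\frac{b_\ell}{a_j}|z_j|^2 .
\end{equation}
Each $\sqrt{W_m}$ is a $\Theta$-invariant seminorm bounded by $|\cdot|$. Since $k_ja_j\ge g_mb_m$ on $\mc I_m$,
\begin{equation}\label{eq:vW}
|(kz)_{\mc I_m}|\ge g_m\sqrt{W_m(z)} .
\end{equation}
Define
\[
\mc E=\{z:\ W_m(z)\le\varepsilon^2\ \text{for all }m\},\qquad\varepsilon=\kappa^2/192 .
\]

$\bullet$ \textbf{$\mc E$ is invariant over a window.} Let $z\in\mc E$. By \eqref{eq:W}, the restriction of $z$ to each group $\{j:\ell_j=\ell\}$ has norm at most $\varrho:=\varepsilon\sqrt R=\kappa/12$. In particular $z\in\DD_{1/2}$. Fix $m$ and put $v=|(kz)_{\mc I_m}|$, so that $\nu=\kappa v$.

The sum $\sum_{\mc I_m}k_j|z_j|^2$ is at most $v^2/g_0=\nu^2/4$. The groups with $g_\ell\le v/\varrho$ contribute at most $2\varrho v$ to it, because $g_\ell$ grows geometrically. The other groups contribute at most $\varrho v$. Thus the sum is also at most $3\varrho v=\nu/4$, and condition (a) of Lemma~\ref{lmm:window} holds. For $m=0$, it follows that $W_0$ does not increase.

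Next let $m\ge1$ and $W_m(z)\ge\varepsilon^2/4$. By \eqref{eq:vW}, $v\ge g_m\varepsilon/2\ge g_1\varepsilon/2=4/(3\kappa^2)$, so $\nu\ge1$. Moreover,
\[
|(kz)_{\mc I_0\setminus\mc I_m}|\le\varrho\sum_{\ell<m}g_\ell\le\frac{\varepsilon\sqrt R\,g_m}{R/2-1}\le\frac{4v}{\sqrt R\,(1-2/R)}\le0.26\,\nu .
\]
Thus (b) holds and $W_m$ decreases. If instead $m\ge1$ and $W_m(z)<\varepsilon^2/4$, then \eqref{eq:vW} applied to $\zeta(T)-z$ gives $\sqrt{W_m(z(T))}\le\varepsilon/2+2\eta/g_1\le\varepsilon$. Hence $z(T)\in\mc E$.\smallskip

$\bullet$ \textbf{$\mc E$ is attracted to the origin.} Inequality \eqref{eq:decrease} holds for $\mc I_0$ in every window. Therefore $z(pT)\to0$ and $z(t)\to0$. By Lemma~\ref{lmm:window}, $k$ is a gain.\smallskip

$\bullet$ \textbf{$\mc E$ is large.} Let $z\in\mc C_\infty$ be given by \eqref{eq:series}, and put
\[
U(p)=\frac1T\sum_{t=pT}^{pT+T-1}u_t\,\Theta^{-t}\mathbf 1,\qquad q_{jp}=Ta_j(1+a_j)^{-(p+1)T}.
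\]
As the inputs in window $p$ vary, $U(p)$ ranges over a compact convex set whose support function at $c$ is the average of $|p_c|$ over that window. Since \eqref{eq:spread} is unaffected by time shifts, this set lies between the balls of radii $\kappa$ and $1$.

Replacing each weight of \eqref{eq:series} in window $p$ by $q_{jp}/T$ multiplies it by a factor in $[1-Ta_j,1]$. Consequently
\begin{equation}\label{eq:repr}
z_j=-\sum_{p\ge0}q_{jp}U_j(p)+e_j,\qquad|e_j|\le1-\sum_pq_{jp}\le Ta_j ,
\end{equation}
and $|e|\le T|a|\le\kappa^4/400$ by \eqref{eq:weak}. For each group, the Cauchy--Schwarz inequality gives
\[
\sum_{\ell_j=\ell}\frac{b_\ell}{a_j}|z_j-e_j|^2\le\sum_p\sum_{\ell_j=\ell}\frac{b_\ell}{a_j}q_{jp}|U_j(p)|^2\le\sum_pTb_\ell(1+b_\ell)^{-(p+1)T}\le1 .
\]
Hence $\sqrt{W_m(z)}\le\sqrt2+|e|<1.42$ for all $m$, and
\begin{equation}\label{eq:incl}
\tfrac{\kappa^2}{300}\,\mc C_\infty\subseteq0.91\,\mc E .
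\end{equation}
This completes the proof.
\end{proof}

\subsection{Unsaturated Gains}
Let $\Delta_0$ be the smallest distance between two of the $n$ points $e^{\pm i\theta_j}$. For use in Section V, we also consider the plant \eqref{eq:modal} augmented with a real state
\begin{equation}\label{eq:extra}
w^+=\beta w+(\beta-1)u,\qquad\beta>2 .
\end{equation}

\begin{lmm}\label{lmm:rouche}
Let $a_{\max}\le\Delta_0/6$. If $k\in\cplx^N$ is a gain for \eqref{eq:modal}, then
\begin{equation}\label{eq:rouche}
|k_j|+\frac4{\Delta_0}\sum_la_l|k_l|\ge2,\qquad j=1,\dots,N .
\end{equation}
If $u=-s(z)-k_0w$ stabilizes the augmented plant, then \eqref{eq:rouche} holds with right-hand side $2(\sin\theta_j-a_j)/(\beta+2)$.
\end{lmm}
\begin{proof}
The closed-loop characteristic polynomial is the open-loop one multiplied by $E+L$, where
\[
L(\lambda)=\frac12\sum_l\Bigl(\frac{k_la_le^{i\theta_l}}{\lambda-\lambda_l}+\frac{\bar k_la_le^{-i\theta_l}}{\lambda-\bar\lambda_l}\Bigr).
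\]
Here $E=1$ for \eqref{eq:modal}, and $E=(\lambda-\beta+k_0(\beta-1))/(\lambda-\beta)$ for the augmented plant. The disc $|\lambda-\lambda_j|\le a_j$ misses both the open unit disc and the real axis. Its distance from the other $\lambda_l$ and from all $\bar\lambda_l$ is at least $\Delta_0/2$. On its boundary, $2|L|$ is therefore at most the left-hand side of \eqref{eq:rouche}. In the augmented case, $|E|\ge\operatorname{Im}\lambda/|\lambda-\beta|\ge(\sin\theta_j-a_j)/(\beta+2)$ there.

If the claim failed, then $|L|<|E|$ on the boundary. By Rouch\'e's theorem, $(\lambda-\lambda_j)(E+L)$ would vanish inside the disc, as $(\lambda-\lambda_j)E$ does. This contradicts stability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply \eqref{eq:spread} to the signals $\cos\theta_jt-\cos\theta_lt$ and $2\sin\theta_jt$, and use $|e^{i\theta t}-e^{i\theta't}|\le t|e^{i\theta}-e^{i\theta'}|$. This gives $\Delta_0\ge2\kappa/T$, so Lemma~\ref{lmm:rouche} applies by \eqref{eq:weak}.

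Suppose a gain has $|k|\le\sqrt N$. Then $\sum a_l|k_l|\le|a|\sqrt N\le|a|^2/a_{\min}\le\kappa^4/(400T)$. Now \eqref{eq:rouche} forces $|k_j|>1$ for all $j$, a contradiction. Hence every gain has $|k|>\sqrt N$.

Given $|c|\le\kappa$, choose $U(p)=-c$ for all $p$ in \eqref{eq:repr}. The resulting point of $\mc C_\infty$ is within $2T|a|\le\kappa/200$ of $c$. Comparing support functions shows that $\mc C_\infty$ contains the ball of radius $0.99\kappa$. Since $|s|\le1$ on $\mc O_\infty(K)$, the inclusion $\gamma\,\mc C_\infty\subseteq\mc O_\infty(K)$ implies $0.99\,\gamma\kappa\sqrt N\le1$.
\end{proof}

\subsection{Polyhedral Sets}
The set $\mc E$ was shown to be invariant only from window to window. The next lemma turns an averaged inequality into one-step invariance while preserving convexity.

\begin{lmm}\label{lmm:poly}
Let $F_\tau(z)=\Theta(z+\tau f(z))$ with $f$ continuous. Let $V=V\circ\Theta$ be a $C^2$ function on an open convex $\Theta$-invariant set, with positive definite Hessian and compact sublevel sets. Put $\psi=\nabla V\cdot f$ and $\psi_L=\frac1L\sum_{t=0}^{L-1}\psi\circ\Theta^t$. Suppose that, for some $L$ and some $c_1>c_0>\min V$,
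\[
\psi_L<0\quad\text{on }\mc S=\{c_0\le V\le c_1\}.
\]
Then, for all sufficiently small $\tau>0$, there is a polytope $\mc P$ with $\{V\le c_0\}\subseteq\mc P\subseteq\{V\le c_1\}$ and $F_\tau(\mc P)\subseteq\mc P$. Moreover, no trajectory stays in $\mc S$ forever.
\end{lmm}
\begin{proof}
The continuous function $\phi=\frac1L\sum_{t=0}^{L-1}(L-1-t)\,\psi\circ\Theta^t$ satisfies $\psi+\phi\circ\Theta-\phi=\psi_L$. Uniform approximation on the compact $\Theta$-invariant set $\mc K=\{V\le c_1\}$ gives a polynomial $\tilde\phi$ and $\alpha>0$ with $\psi+\tilde\phi\circ\Theta-\tilde\phi\le-2\alpha$ on $\mc S$. For small $\tau$, the function $V_\tau=V+\tau\tilde\phi$ is convex on $\mc K$, and
\begin{equation}\label{eq:corr}
V_\tau\circ F_\tau-V_\tau=\tau(\psi+\tilde\phi\circ\Theta-\tilde\phi)+O(\tau^2)\le-\alpha\tau\quad\text{on }\mc S .
\end{equation}
This proves the last claim.

Let $c=(c_0+c_1)/2$ and $\mc Q=\{z\in\mc K:V_\tau(z)\le c\}$, which is compact and convex. For $z\in\mc Q$ we have $V(F_\tau(z))\le c+O(\tau)<c_1$. We also have $V_\tau(F_\tau(z))<c$. This follows from \eqref{eq:corr} if $z\in\mc S$, and from $c_0+O(\tau)<c$ otherwise. Thus $F_\tau(\mc Q)\cup\{V\le c_0\}$ is a compact subset of the interior of $\mc Q$. Any polytope between this subset and $\mc Q$ has the required properties.
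\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Replacing $a$ by $\tau a$ with $\tau\le1$ preserves \eqref{eq:weak} and leaves $k$, $W_m$, and $\mc E$ unchanged. The closed loop is $F_\tau$ with
\begin{equation}\label{eq:f}
f(z)=a\bigl(z-\sigma(s(z))\mathbf 1\bigr).
\end{equation}
On $\mc E\cap\{W_m\ge\varepsilon^2/4\}$, the proof of (i) gives $W_m(z(T))-W_m(z)\le-\tau T\omega b_m/(10g_m)$, with $b_m$ computed from the unscaled rates. There $\omega$ is bounded away from zero by \eqref{eq:vW}. Dividing by $\tau T$ and letting $\tau\to0$, we find $\alpha>0$ such that, for all $m$,
\begin{equation}\label{eq:avgW}
\av{(\nabla W_m\cdot f)(\Theta^tz)}\le-\alpha\quad\text{on }\mc E\cap\{W_m\ge\varepsilon^2/4\}.
\end{equation}
Let $V=\sum_m\exp\bigl(q(W_m/\varepsilon^2-1)\bigr)$ with $q>0$. Its Hessian is positive definite, and $\{V\le1\}\subseteq\mc E$. Up to the factor $q/\varepsilon^2$, the function $\psi_T$ is the sum of the averages in \eqref{eq:avgW} weighted by the summands of $V$. On $\{\frac12\le V\le1\}$ these weights sum to at least $\frac12$, while those with $W_m<\varepsilon^2/4$ are at most $e^{-3q/4}$. All the averages are bounded on $\mc E$. For large $q$, therefore, $\psi_T<0$ on this shell and $0.91\,\mc E\subseteq\{V\le\frac12\}$. Lemma~\ref{lmm:poly} gives an invariant polytope between $0.91\,\mc E$ and $\mc E$. The claim follows from \eqref{eq:incl} and the attraction of $\mc E$.
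\end{proof}

\section{Worst-Case Gaps}
We now show that each inequality in $\glin\le\gcvx\le\gsat\le1$ can hide a factor of order $n$. All three constructions start from a plant on which saturated linear feedback is nearly optimal.

\subsection{Separated Rates}
\begin{prop}\label{prop:sep}
Let $\theta_1,\dots,\theta_N,\pi$ be linearly independent over $\mathbb Q$, and let $0<\rho<2/\pi<\rho'$. There are positive vectors $a$ and $k$ such that, for all sufficiently small $\tau>0$, the plant \eqref{eq:modal} with rates $\tau a$ has the following properties. The vector $k$ is a gain, it has a convex ISOAS $\mc P$ that is a polytope attracted to the origin, and
\[
\DD_\rho\subseteq\mc P\subseteq\mc C_\infty\subseteq\DD_{\rho'} .
\]
\end{prop}
\begin{proof}
Fix $\bar\rho\in(\rho,2/\pi)$. Let $\varphi_1,\dots,\varphi_N$ be independent uniform angles. For $v\in\reals^N_{\ge0}$, let $X_v=\sum_lv_l\cos\varphi_l$ and
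\[
d_j(v)=\mathbb E\bigl[\sin^2\varphi_j\;1_{\{|X_v|<1\}}\bigr].
\]
This function is positive. It is continuous because $\Pr(|X_v|=1)=0$ for every $v$. Integration by parts in $\varphi_j$ gives
\begin{equation}\label{eq:ibp}
\mathbb E[\cos\varphi_j\;\sigma(X_v)]=v_jd_j(v).
\end{equation}

$\bullet$ \textbf{Choice of $k$.} We choose $k_N,\dots,k_1\ge36$, in this order, so that
\begin{equation}\label{eq:lex}
k_jd_j(kr)>1\quad\text{for all }r\in[0,\bar\rho]^N\text{ with }r_1=\dots=r_{j-1}=0 .
\end{equation}
Put $v=kr$ and $b=\bar\rho\sum_{l>j}k_l$. Condition on $Y=\sum_{l>j}v_l\cos\varphi_l\in[-b,b]$. If $v_j\ge v^*>b+1$, then
\[
d_j(v)=\mathbb E\,\frac1\pi\int_{-1}^1\sqrt{1-x^2}\;1_{\{|v_jx+Y|<1\}}\,dx\ge\frac2{\pi v_j}\sqrt{1-\Bigl(\frac{b+1}{v^*}\Bigr)^2}.
\]
For a large $v^*$ depending only on $b$ and $\bar\rho$, this exceeds $\bar\rho/v_j\ge1/k_j$. The remaining vectors $v$ have $v_j\le v^*$ and lie in a compact set that does not depend on $k_j$. There $d_j$ has a positive minimum, so \eqref{eq:lex} holds for large $k_j$.\smallskip

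$\bullet$ \textbf{Choice of $a$.} Let $V=-\sum_j\log(1-|z_j|^2/\bar\rho^2)$ on the interior of $\DD_{\bar\rho}$. Choose $c_1>c_0$ with $\DD_\rho\subseteq\{V\le c_0\}$, and put $\mc K=\{V\le c_1\}$. With $f$ as in \eqref{eq:f} and $r_j=|z_j|$, equation \eqref{eq:ibp} shows that the average of $\psi=\nabla V\cdot f$ over the phases of $z$ is
\[
\bar\psi=\sum_ja_jr_j^2h_j(r),\qquad h_j(r)=\frac{2(1-k_jd_j(kr))}{\bar\rho^2-r_j^2}.
\]
We choose $a_1,\dots,a_N$ successively so that $\sum_{l\le j}a_lr_l^2h_l\le-\alpha_j\sum_{l\le j}r_l^2$ on $\mc K$ for some $\alpha_j>0$. For $j=1$, take $a_1=1$ and use \eqref{eq:lex}. For $j>1$, \eqref{eq:lex} and compactness give $\delta>0$ such that $h_j\le-\delta$ wherever $\sum_{l<j}r_l^2\le\delta$. On that part of $\mc K$ any $a_j>0$ works. On the rest, the earlier terms sum to at most $-\alpha_{j-1}\delta$, so a small $a_j$ works. Thus $\bar\psi<0$ on $\mc K\setminus\{0\}$.\smallskip

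$\bullet$ \textbf{Invariance and attraction.} By Weyl's equidistribution theorem, $\psi_L\to\bar\psi$ uniformly on $\mc K$. Lemma~\ref{lmm:poly} gives an invariant polytope with $\DD_\rho\subseteq\mc P\subseteq\mc K$. For small $\tau$, Lemmas~\ref{lmm:spread} and~\ref{lmm:window} apply with $\kappa=1/3$. They show that $k$ is a gain and that a neighborhood of the origin, independent of $\tau$, is attracted. A second application of Lemma~\ref{lmm:poly}, with a small $c_0$, shows that every trajectory in $\mc P$ reaches this neighborhood.\smallskip

$\bullet$ \textbf{Outer bound.} By \eqref{eq:series}, every $z\in\mc C_\infty$ satisfies
\[
|z_j|\le\max_\varphi\sum_{t\ge0}\tau a_j(1+\tau a_j)^{-t-1}|\cos(\theta_jt+\varphi)| .
\]
The Ces\`aro means of $|\cos(\theta_jt+\varphi)|$ tend to $2/\pi$ uniformly in $\varphi$. Hence so do these Abel means as $\tau\to0$.
\end{proof}

\subsection{Three Gaps}
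\begin{thm}\label{thm:gaps}
Let $N\ge1$, $\delta>0$, and $\bar\gamma=\frac\pi{4N}+\delta$. There exist
\begin{enumerate}[(i)]
\item an input-limited plant of order $2N$ with $\glin\le\bar\gamma$ and $\gcvx\ge1-\delta$, the latter achieved by a polytope attracted to the origin;
\item a plant of order $2N+1$, with active output constraints, such that $\gcvx\le\bar\gamma$ and $\gsat\ge1-\delta$;
\item an input-limited plant of order $2N+1$ with $\gsat\le\bar\gamma$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\epsilon\in(0,0.1)$ and $\rho=2/\pi-3\epsilon$. Choose frequencies as in Proposition~\ref{prop:sep} with $\sin\theta_j\ge1-\epsilon$. The proposition gives a plant \eqref{eq:modal}, with maximal control invariant set $\mc C^0$, and a gain $k^0$ whose polytope satisfies
\begin{equation}\label{eq:base}
\DD_{\rho+2\epsilon}\subseteq\mc P^0\subseteq\mc C^0\subseteq\DD_{2/\pi+\epsilon}.
\end{equation}
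We denote its rates by $a$ and take them so small that $a_{\max}\le\min\{\epsilon,\epsilon\Delta_0/(4N)\}$. Summing \eqref{eq:rouche} over $j$ shows that every gain of this plant obeys
\begin{equation}\label{eq:l1}
\rho\|k\|_1\ge1/\gamma_\epsilon,\qquad\gamma_\epsilon=\frac{1+\epsilon}{2N\rho}.
\end{equation}
Note that $\rho\|k\|_1$ is the maximum of $s$ on $\DD_\rho$, and that $\gamma_\epsilon\to\pi/(4N)$ as $\epsilon\to0$. Each claim follows from the estimates below by taking $\epsilon$ small.\smallskip

$\bullet$ \textbf{(i) Benefit of saturation.} If $\gamma\,\mc C^0\subseteq\mc O_\infty(K)$, then $\gamma\rho\|k\|_1\le1$. Hence $\glin\le\gamma_\epsilon$, whereas \eqref{eq:base} gives $\gcvx\ge\rho/(2/\pi+\epsilon)$.\smallskip

$\bullet$ \textbf{(ii) Cost of convexity.} Add a real state with dynamics $w^+=0$. Add also the output constraints $|w|\le1$ and $|u+w|\le1+\xi$, where $\xi>0$ is chosen below. Then $\mc C_\infty\subseteq\mc C^0\times[-1,1]$. The feedback $s(z)+k_0w$ is a gain exactly when $k$ is a gain for \eqref{eq:modal}.

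First take $k=k^0$ and $k_0=\|k^0\|_1/\xi$. At a point of $\DD_\rho\times[-1,1]$, either $|w|\le\xi$ or $uw\le0$, so the constraints hold. The successor lies in $\DD_{\rho+2\epsilon}\times\{0\}\subseteq\mc P^0\times\{0\}$. Therefore
\begin{equation}\label{eq:box}
\DD_\rho\times[-1,1]\subseteq\Omega_\infty(K)\subseteq\mc C_\infty ,
\end{equation}
and $\gsat\ge\rho/(2/\pi+\epsilon)$.

Now put $\gamma=(1+\epsilon)\gamma_\epsilon$ and require $\xi\le\gamma/2$. Suppose some gain $(k,k_0)$ has a convex ISOAS $\mc P\supseteq\gamma\,\mc C_\infty$. By \eqref{eq:box} and \eqref{eq:l1}, $\mc P$ contains a point with $w=-2\xi$ and $s(z)=S:=\gamma\rho\|k\|_1\ge1+\epsilon$. The output constraint forces $u>-1$ at this point, so $S-2\xi k_0<1$. It follows that $k_0>\epsilon S/(4\xi)$ and
\[
0<\mu:=\frac{\|k\|_1}{\gamma k_0}\le\frac{4\xi}{\epsilon\gamma^2\rho}.
\]
This bound does not depend on the gain. We may therefore fix $\xi$ in advance so that $(1-\mu)(1+a_{\min})>1$.

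Let $(z,0)\in\mc P$. Then $z\in\DD_1$, so $|s(z)|\le\|k\|_1$. Since $\mc P$ is convex and contains $\{0\}\times[-\gamma,\gamma]$, it contains the point
\[
\bigl((1-\mu)z,\ -(1-\mu)s(z)/k_0\bigr).
\]
The input vanishes there, so the successor $\bigl((1-\mu)\Theta(z+az),\,0\bigr)$ lies in $\mc P$. Iterating from any $z\ne0$ contradicts the boundedness of $\mc P$. Hence $\gcvx\le(1+\epsilon)\gamma_\epsilon$.\smallskip

$\bullet$ \textbf{(iii) One additional pole.} Add instead the state \eqref{eq:extra}, with inactive output constraints. By \eqref{eq:ncr}, the points of $\mc C_\infty$ are given by \eqref{eq:series} together with $w=-(\beta-1)\sum_t\beta^{-t-1}u_t$. In particular $|w|\le1$ on $\mc C_\infty$.

In any input sequence, replace $u_0$ by $-\sum_{t\ge1}\beta^{-t}u_t\in[-1,1]$. This makes $w=0$ and moves each $z_j$ by at most $2\epsilon$. Comparing support functions and using \eqref{eq:base}, we obtain $\DD_\rho\times\{0\}\subseteq\mc C_\infty$.

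Suppose $\gamma\,\mc C_\infty\subseteq\Omega_\infty(K)$ for a gain $(k,k_0)$. From $(z,0)$ with $z\in\gamma\DD_\rho$, the next state has $w^+=-(\beta-1)\sigma(s(z))$ and must lie in $\mc C_\infty$. Since $\beta>2$, this forces $|s(z)|\le1/(\beta-1)$. Thus $\gamma\rho\|k\|_1\le1/(\beta-1)$. Summing the second inequality of Lemma~\ref{lmm:rouche} over $j$ gives $\rho\|k\|_1\ge(1-2\epsilon)/((\beta+2)\gamma_\epsilon)$. Hence
\[
\gsat\le\frac{\beta+2}{\beta-1}\cdot\frac{\gamma_\epsilon}{1-2\epsilon},
\]
and it remains to take $\beta$ large.
\end{proof}

\begin{rmk}
A very large pole is needed only for the constant in (iii). Adding a single pole at $\beta=3$ already lowers $\gsat$ from nearly one to $O(1/n)$.
\end{rmk}

\subsection{Sharpness}
To see that these gaps have the largest possible order, we need a lower bound on $\glin$. The following auxiliary estimate combines semidefinite duality with the splitting of an impulse response behind the peak-gain bound of Boyd and Doyle \cite{boyd}. It does not involve saturation. We claim no novelty for it and give the proof for completeness.

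\begin{prop}\label{prop:floor}
Every plant \eqref{eq:plant} satisfying the assumptions of Section III has $\glin\ge1/(2n)$.
\end{prop}
\begin{proof}
Write the constraints as $|h_i^\top(x,u)|\le1$. Let $J=[I\ \ 0]$, $G=[A\ \ B]$, and $\mc Q=\{Q:Q\succeq xx^\top\ \forall x\in\mc C_\infty\}$. Fix $\lambda>2n$. We claim that some $Z\succeq0$ and $Q\in\mc Q$ satisfy
\begin{equation}\label{eq:lmi}
GZG^\top\prec JZJ^\top,\qquad Q\prec JZJ^\top,\qquad h_i^\top Zh_i<\lambda^2\quad\forall i .
\end{equation}
Given the claim, let $P=JZJ^\top\succ0$ and $K=-Z_{ux}P^{-1}$, where $Z_{ux}$ is the lower left block of $Z$. A Schur complement gives $Z\succeq[I;-K]\,P\,[I;-K]^\top$. Hence $K$ is a gain, and the ellipsoid $\{x^\top P^{-1}x\le\lambda^{-2}\}$ is invariant, respects the constraints, and contains $\mc C_\infty/\lambda$. This proves the proposition.

Suppose \eqref{eq:lmi} is infeasible. Convex separation gives multipliers $S,M\succeq0$ and $\mu_i\ge0$, not all zero, such that
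\begin{equation}\label{eq:dual}
x^\top(S+M)x\le(x^+)^\top Sx^++|v|^2\quad\forall(x,u),\qquad\quad\tr MQ\ge\lambda^2\sum_i\mu_i\quad\forall Q\in\mc Q,
\end{equation}
where $x^+=Ax+Bu$ and $v_i=\sqrt{\mu_i}\,h_i^\top(x,u)$. If $\mu=0$, applying \eqref{eq:dual} along stabilized trajectories gives $S=M=0$. So we may assume $\sum\mu_i=1$.

Let $\chi=(S+M)^{1/2}x$. There are matrices with $S^{1/2}x=X\chi$, $M^{1/2}x=W\chi$, and $X^\top X+W^\top W\preceq I$. By \eqref{eq:dual}, the linear map $(X\chi^+,v)\mapsto\chi$ is well defined and contractive on its domain. It extends to a contraction $[U\ \ H]$. With $F=UX$,
\[
\chi=F\chi^++Hv,\qquad F^\top F+W^\top W\preceq I,\qquad FF^\top+HH^\top\preceq I .
\]
Telescoping gives $\sum_{j\ge0}\|WF^j\|_F^2\le n$ and $\sum_{j\ge0}\|F^jH\|_F^2\le n$.

An admissible trajectory from $x\in\mc C_\infty$ is bounded and has $|v_t|\le1$. Since $WF^t\to0$,
\[
M^{1/2}x=\sum_{t\ge0}L_tN_tv_t,\qquad L_t=WF^{\lceil t/2\rceil},\quad N_t=F^{\lfloor t/2\rfloor}H .
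\]
Both $\sum\|L_t\|_F^2$ and $\sum\|N_t\|_F^2$ are at most $2n$. By Cauchy--Schwarz, $M^{1/2}xx^\top M^{1/2}\preceq Y:=2n\sum_tL_tL_t^\top$, and $\tr Y\le4n^2$.

Let $\Pi$ be the orthogonal projector onto $\ker M$, and let $\dagger$ denote the pseudoinverse. Since $\mc C_\infty$ is bounded, for each $\delta>0$ the matrix $Q=(1+\delta)(M^{1/2})^\dagger Y(M^{1/2})^\dagger+c\,\Pi$ lies in $\mc Q$ when $c$ is large. It has $\tr MQ\le(1+\delta)4n^2$, which contradicts \eqref{eq:dual} for small $\delta$.
\end{proof}

Combining Theorem~\ref{thm:gaps} and Proposition~\ref{prop:floor}, the supremum of each of the ratios
\[
\gcvx/\glin,\qquad\gsat/\gcvx,\qquad1/\gsat
\]
over plants of order at most $n$, with $n\ge3$, lies between $\frac2\pi(n-2)$ and $2n$. For the first and third ratios, this remains true over input-limited plants. On these plants the region of attraction lies between $\mc O_\infty(K)$ and $\Omega_\infty(K)$. The best fraction of the null controllable region that it can be guaranteed to cover is therefore also of order $1/n$.

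\section{Example}
The constants are much better than those of Theorem~\ref{thm:main} when all rates are equal. Let $\Delta>0$, $a_j=\tau$, and $k_j=g$. Fix $0<\rho_0<\rho_1<1/\sqrt6$. By \eqref{eq:khin}, condition \eqref{eq:spread} holds with some $\kappa>\rho_1$ when $T$ is large. For $V=|z|^2$ and $f=z-\sigma(s(z))\mathbf 1$,
\[
\psi_T=2\bigl(|z|^2-\av{p_z\,\sigma(gp_z)}\bigr)\le2\bigl(|z|^2-\kappa|z|+1/g\bigr).
\]
For large $g$, this is negative on $\rho_0\le|z|\le\rho_1$. For small $\tau$, Lemma~\ref{lmm:window} shows that $k$ is a gain, and Lemma~\ref{lmm:poly} gives an invariant polytope containing the ball of radius $\rho_0$.

The weights $q_{jp}$ in \eqref{eq:repr} do not depend on $j$ here. By \eqref{eq:khin}, $\mc C_\infty$ therefore lies between the balls of radii $1/\sqrt6-o(1)$ and $1/\sqrt2+o(1)$ as $\tau\to0$. Summing \eqref{eq:rouche} over $j$ shows that every gain has $|k|\ge(2-o(1))\sqrt N$. Consequently
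\[
\liminf_{\tau\to0}\gcvx\ge\frac1{\sqrt3},\qquad\limsup_{\tau\to0}\glin\le\sqrt{\frac3n}.
\]
For $25$ such oscillators and small $\tau$, a polyhedral ISOAS contains $0.57\,\mc C_\infty$, whereas no MOAS contains $0.25\,\mc C_\infty$.

\section{Conclusion}
This paper measured input-saturated output-admissible sets against the maximal control invariant set, for single-input plants with symmetric constraints and zero reference. On input-limited plants with nonresonant and sufficiently weakly unstable oscillatory modes, a saturated static gain recovers a dimension-free fraction of the null controllable region, which no unsaturated gain can do. Over general plants, the benefit of saturation, the cost of convexity, and the remaining loss against arbitrary control each have worst-case order $n$. The polytopes are obtained by an existence argument: their number of facets is not bounded, and they need not be those returned by the algorithm of \cite{gautam}. Whether the dimension-free bound survives for resonant frequencies, or for several inputs, is left open.

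\end{document}
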